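# The Price of Reusability in Prophet Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prophet inequality is usually proved for a single pass over the input, in which accepted requests keep their resources forever. Faw, Papadigenopoulos, Caramanis and Shakkottai showed that, for one resource, the classical factor 1/2 survives when IID offers arrive indefinitely and the resource returns after a delay. We determine how far this phenomenon extends. Suppose that a downward-closed constraint admits an $\alpha$-competitive one-shot prophet inequality against the ex-ante relaxation. We prove that its reusable version, with Poisson offers and arbitrary delay distributions, admits an $\alpha/g$-competitive policy, where $g\ge1$ solves $g^{g-1}=1/\alpha$. Thus $1/2$ becomes $1/4$, and $1-\epsilon$ becomes $1-O(\sqrt\epsilon)$. The loss does not depend on the size of the system or on the delays, and nothing is assumed about the one-shot algorithm. The policy screens offers by a static rule and admits them greedily inside a fixed region. We also prove a matching impossibility result: the loss $g=\Theta(\log(1/\alpha)/\log\log(1/\alpha))$ is unavoidable for every online policy, even when all delays are deterministic and known. Conversely, every guarantee against the fluid relaxation of the reusable problem yields a one-shot guarantee, at a constant loss.

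## 1 INTRODUCTION

In a prophet inequality, a gambler inspects independent rewards one at a time, decides on each irrevocably, and competes with a prophet who sees them all. The factor $1/2$ for a single choice [12] has been extended to matroids [11, 13], matchings, knapsacks and many other constraints [8]. Many of these guarantees hold against the *ex-ante relaxation*, which enforces the constraint only in expectation. They are *one-shot* results, in that capacity is never returned.

In rental markets, cloud systems and labor platforms, capacity does return. Faw et al. [7] studied one resource that is blocked for a fixed delay after each use. They showed that a static threshold, read off a linear program, earns half of the prophet's long-run reward. They proposed two extensions: stochastic delays that may be correlated with the rewards, and several resources, identical or not. Such extensions have been obtained one constraint at a time, each by its own argument. This paper addresses the general question:

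*If a constraint admits a good one-shot prophet inequality, must it admit a good one when resources are reusable? How much can be lost?*

For a downward-closed constraint $\mathcal F$, let $\alpha(\mathcal F)$ be its optimal one-shot ratio and $\rho(\mathcal F)$ its optimal ratio with reusable resources, each measured against its linear relaxation. We prove that
$$\frac{\alpha(\mathcal F)}{g(\alpha(\mathcal F))}\le\rho(\mathcal F)\le\frac{e}{e-1}\,\alpha(\mathcal F),\qquad\text{where } g(a)^{g(a)-1}=\frac1a,$$
and that the first inequality is tight up to an absolute constant:
$$\inf\{\rho(\mathcal F):\alpha(\mathcal F)\ge a\}=\Theta\left(a\cdot\frac{\log\log(1/a)}{\log(1/a)}\right)\qquad\text{as }a\to0 .$$
In particular, a family of constraints has a constant ratio with reusable resources if and only if it has a constant ratio without them.

### 1.1 Main challenges and our contributions

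**A policy for every constraint (Theorem 3.1).** If all delays are equal, one can run a one-shot algorithm for one delay period and then wait for the system to empty. With unequal delays, this approach loses a factor proportional to the number of delay scales. Without restarts, jobs leave in an order unrelated to their arrival, and the one-shot algorithm meets states about which it promises nothing.

We therefore never run the one-shot algorithm. It serves only to certify that a certain entropy-regularized dynamic program has a large value. This program visits the job classes in *increasing order of value* and uses the value of each class as its *temperature*. Together, these two choices make its output a mixture of stationary laws of loss networks. Such laws are realized by greedy policies under any delay distributions. Varying the arrival intensity then separates the reward in the program's value from the entropy.

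**A converse (Theorem 4.1).** Although the offers are IID, delays of different magnitudes can encode any arrival order. This explains why the relevant one-shot problem is the one with non-identical rewards in a worst-case order.

**A matching impossibility result (Theorem 5.1).** Here we must rule out all policies, including those that track return times and clear parts of the system on a schedule. We build a constraint from a linear tree code. Its levels can be filled one after another in any arrival order, but populating later levels seals the earlier ones. When the delays span many scales, a maximal inequality shows that no policy keeps many levels filled.

All our results assume known distributions and are information-theoretic. We make no claim of polynomial running time for a general constraint.

### 1.2 Related work

**Reusable resources.** Guarantees are known for a pool of identical servers [14], for matching and assortment problems [6, 9, 17], and for network revenue management [3]. On these constraints the tailored constants are generally better than our universal one.

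**Contention resolution.** Ex-ante prophet inequalities are equivalent to online contention resolution schemes (OCRSs) [8, 13]. Avadhanula et al. [2] treat expiring elements, starting from the special class of *greedy* OCRSs. The closest work is that of Aminian, Niazadeh and Nuti [1]. They introduce *stationary* OCRSs, reduce the reusable problem to them, and construct them for several constraints by maximum-entropy methods. They remark that it is unclear whether ordinary OCRSs can accommodate reusability, and they exhibit a constant gap between the two notions for knapsacks. Our screening step follows their reduction. The new points are that every ordinary scheme suffices and that the worst-case gap has order $g$.

**Loss networks and other tools.** Greedy admission inside a downward-closed region is the classical coordinate-convex policy [10, 15]. Its insensitivity to the delay distributions is proved in [4, 20]. Entropy-regularized dynamic programs are standard in control [19]. Integrating the logarithmic derivative of a partition function is standard for hard-core models [5]. Rubinstein [16] and Zhang [21] study one-shot problems with general downward-closed constraints, and the latter uses layered codewords in a lower bound. Tree codes are due to Schulman [18].

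## 2 PRELIMINARIES

**Constraints.** There are $m$ job classes. A *constraint* is a finite downward-closed set $\mathcal F\subset\mathbb N^m$ containing every unit vector $\mathbf 1_i$. A state $S\in\mathcal F$ records the number of jobs of each class. Let $\mathcal P=\operatorname{conv}(\mathcal F)$, which is also downward-closed. We write $|S|=\sum_iS_i$, $S!=\prod_iS_i!$ and $x^S=\prod_ix_i^{S_i}$. Logarithms are natural.

**The reusable model.** Offers arrive in a Poisson process of rate $\lambda$, with observed IID types $\theta\sim\mathcal D$. A type specifies a menu of classes. For each class $i$ on the menu, it specifies a reward $v_i(\theta)\ge0$ and a delay distribution on $(0,\infty)$ with finite mean $d_i(\theta)$. We assume $\mathbb E\max_iv_i(\theta)<\infty$.

The gambler either rejects an offer or accepts it in one class of its menu. Acceptance at time $t$ earns the reward and puts a job in service during $[t,t+D)$. The delay $D$ is drawn independently from the specified distribution and is revealed only when the job leaves. The state $S(t)$ starts at zero and must stay in $\mathcal F$. Since the distributions may be point masses, the model covers both observed and hidden delays, correlated with the rewards through the type. Discrete rounds, as in [7], are treated in Corollary 3.7.

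The *gain* of a policy is the limit inferior, as $T\to\infty$, of its expected reward on $[0,T]$ divided by $T$.

**Benchmark.** Let $\mathrm{LP}$ be the supremum of the program
$$\text{maximize }\ \lambda\sum_i\mathbb E[q_i(\theta)v_i(\theta)]\quad\text{s.t.}\quad\big(\lambda\,\mathbb E[q_i(\theta)d_i(\theta)]\big)_{i\in[m]}\in\mathcal P,\quad\sum_iq_i(\theta)\le1,\tag{LP}$$
where $q_i\ge0$ vanishes off the menu. The prophet knows all arrival times and types in advance, and learns hidden delays as the gambler does. When the type determines the delay, the prophet knows everything. The following standard fact is proved in Appendix A.

**Lemma 2.1.** *The prophet's expected reward on $[0,T]$ is at most $T\cdot\mathrm{LP}+o(T)$.*

Let $\rho(\mathcal F)$ be the infimum, over instances with $\mathrm{LP}>0$, of the optimal gain divided by $\mathrm{LP}$.

**The one-shot model.** Finitely many requests arrive in a known order. Request $j$ has class $i_j$ and is *active* independently with probability $p_j$, where $\sum_jp_j\mathbf 1_{i_j}\in\mathcal P$. An active request may be accepted for a reward $w_j\ge0$. Accepted requests never leave, and their class counts must lie in $\mathcal F$. Let $\alpha(\mathcal F)$ be the largest $\alpha$ such that every instance has an online policy with expected reward at least $\alpha\sum_jp_jw_j$.

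This is the usual ex-ante prophet ratio, with repeated classes allowed. General independent rewards reduce to this case by declaring a request active when its reward is in the top $p_j$-quantile [8, 13].

**The loss function.** For $a\in(0,1]$, let $g(a)\ge1$ solve
$$(g-1)\log g=\log(1/a).$$
Put $\varphi(a)=a/g(a)$ and $\varphi(0)=0$. The function $\varphi$ is increasing, with $\varphi(1/2)=1/4$ and $\varphi(1-\epsilon)=1-(1+o(1))\sqrt\epsilon$. As $a\to0$, we have $g(a)\sim\log(1/a)/\log\log(1/a)$.

## 3 CONSTRUCTING A POLICY FOR AN ARBITRARY CONSTRAINT

Fix a feasible solution $q$ of (LP) with value $W>0$. Discard the classes that contribute no reward. For the others, define the *load* and the *value per unit of load* by
$$x_i=\lambda\,\mathbb E[q_id_i],\qquad w_i=\lambda\,\mathbb E[q_iv_i]/x_i .$$
Then $x\in\mathcal P$ and $W=w\cdot x$. A *region* is a nonempty downward-closed set $\mathcal R\subseteq\mathcal F$. Let $\pi_{\mathcal R}$ be the law on $\mathcal R$ proportional to $x^S/S!$, and set
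$$\Gamma=\max_{\mathcal R}\ \mathbb E_{\pi_{\mathcal R}}[w\cdot S]>0.\tag{1}$$

> **Algorithm 1: Static screening with a fixed admission region**
>
> Choose a region $\mathcal R$ attaining (1). When an offer of type $\theta$ arrives in state $S$:
>
> 1. Propose class $i$ with probability $q_i(\theta)$, and reject with the remaining probability.
> 2. If class $i$ is proposed, accept if and only if $S+\mathbf 1_i\in\mathcal R$.

The policy uses only the means of the delays and ignores the ages of the jobs. For one resource with a fixed delay, an optimal $q$ is a quantile threshold, and we recover the Poisson form of the policy of [7].

**Theorem 3.1.** *For every constraint and every instance, Algorithm 1 has gain at least $\varphi(\alpha(\mathcal F))\,W$. Hence $\rho(\mathcal F)\ge\varphi(\alpha(\mathcal F))$.*

### 3.1 Competitive analysis of Algorithm 1

**Characterizing the gain.** We use the following insensitivity theorem [4], [20, Theorem 2 and Example 2]. Suppose the classes arrive as independent Poisson processes, with independent delays that are identically distributed within each class. Suppose $x_i$ is the arrival rate times the mean delay of class $i$, and that jobs are admitted whenever the state stays in $\mathcal R$. Then the system has a stationary version whose state has law $\pi_{\mathcal R}$.

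**Lemma 3.2.** *The expected reward rate of Algorithm 1 at time $t$ converges to $\Gamma$.*

*Proof.* The proposals satisfy the hypotheses above. Drive our system and the stationary version by the same proposals. They agree once the initial jobs of the latter have left and the infinite-server queue fed by all proposals is empty. This happens almost surely, so the law of $S(t)$ converges to $\pi_{\mathcal R}$.

The expected reward rate at time $t$ is $\sum_iw_ix_i\Pr[S(t)+\mathbf 1_i\in\mathcal R]$. Whenever $S+\mathbf 1_i\in\mathcal R$, we have $x_i\pi_{\mathcal R}(S)=(S_i+1)\pi_{\mathcal R}(S+\mathbf 1_i)$. Summing over $S$ shows that the limit is $\sum_iw_i\mathbb E_{\pi_{\mathcal R}}[S_i]=\Gamma$. □

**Laws that regions can match.** For $z>0$, call a law $\mu$ on $\mathcal F$ *$z$-admissible* if
$$\mu(S)=h(S)\,(zx)^S/S!$$
for a nonincreasing function $h\ge0$ on $\mathbb N^m$.

**Lemma 3.3.** *If $\mu$ is $z$-admissible, then $\mathbb E_\mu[w\cdot S]\le\min\{zW,\ \max(1,z)\,\Gamma\}$. In particular, $\Gamma\le W$.*

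*Proof.* Summing $(S_i+1)\mu(S+\mathbf 1_i)\le zx_i\mu(S)$ over $S$ gives $\mathbb E_\mu S_i\le zx_i$. This proves the first bound.

If $z=1$, then $h$ is a nonnegative combination of the indicators of its superlevel sets at positive levels, and these sets are regions. So $\mu$ is a mixture of laws $\pi_{\mathcal R}$, and its expected value is at most $\Gamma$. If $z<1$, then $z^{|S|}h(S)$ is nonincreasing, so $\mu$ is also 1-admissible.

If $z>1$, draw a state from $\mu$ and keep each job independently with probability $1/z$. The result has law
$$\mu'(S)=\frac{x^S}{S!}\sum_{U\in\mathbb N^m}h(S+U)\frac{((z-1)x)^U}{U!},$$
which is 1-admissible. Hence $\mathbb E_\mu[w\cdot S]=z\,\mathbb E_{\mu'}[w\cdot S]\le z\Gamma$. □

**A dynamic program with increasing temperatures.** Number the classes so that $w_1\le\dots\le w_m$. For $z\ge0$ and $S\in\mathcal F$, define $V_{m+1}(S)=0$ and
$$V_i(S)=w_i\log\sum_{j\ge0:\ S+j\mathbf 1_i\in\mathcal F}\frac{(zx_i)^j}{j!}\exp\left(\frac{V_{i+1}(S+j\mathbf 1_i)}{w_i}\right).\tag{2}$$
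Write $V(z)=V_1(0)$. This is a smooth function with $V(0)=0$. Let $\mu_z$ be the law obtained by starting from the empty state and drawing $S_1,\dots,S_m$ in turn, with probabilities proportional to the summands in (2).

**Lemma 3.4.** *For $z>0$, the law $\mu_z$ is $z$-admissible, and $zV'(z)=\mathbb E_{\mu_z}[w\cdot S]$.*

*Proof.* Each $V_i$ is nonincreasing on $\mathcal F$, by backward induction: increasing $S$ can only remove summands from (2) and decrease the remaining ones. Let $S^i=(S_1,\dots,S_i,0,\dots,0)$. For $S\in\mathcal F$, multiplying the conditional probabilities gives
$$\begin{aligned}\mu_z(S)&=\frac{(zx)^S}{S!}\exp\left(\sum_{i=1}^m\frac{V_{i+1}(S^i)-V_i(S^{i-1})}{w_i}\right)\\&=\frac{(zx)^S}{S!}\exp\left(-\frac{V(z)}{w_1}+\sum_{i=1}^{m-1}\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)V_{i+1}(S^i)\right).\end{aligned}$$
By our ordering, every coefficient $1/w_i-1/w_{i+1}$ is nonnegative. So the exponential factor is nonincreasing on $\mathcal F$. It stays nonincreasing when extended by zero, which proves admissibility.

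Differentiating (2) gives
$$z\,\partial_zV_i(S)=\mathbb E\big[w_ij+z\,\partial_zV_{i+1}(S+j\mathbf 1_i)\big],$$
where $j$ is drawn in proportion to the summands. Iterating from $i=1$ proves the identity. □

**Lower bounding the program by a one-shot policy.** For a large integer $K$, let $\mathcal I_K$ be the following one-shot instance. For $i=1,\dots,m$ in turn, there are $K$ requests of class $i$, each of value $w_i$ and active with probability $x_i/K$. Let $A_K$ be its optimal online reward, and let $A=\limsup_KA_K$. Then
$$\alpha(\mathcal F)\,W\le A\le W.\tag{3}$$

**Lemma 3.5.** *For every $z\ge1$, we have $V(z)\ge(1+\log z)A$.*

*Proof.* Consider a request of class $i$ in $\mathcal I_K$, and put $p=x_i/K<1$. A superscript $+$ refers to the next request. The optimal online value satisfies
$$U(S)=\max\big\{U^+(S),\ (1-p)U^+(S)+p\,(w_i+U^+(S+\mathbf 1_i))\big\}.$$
Define a second recursion by
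$$\widetilde U(S)=w_i\log\Big(e^{\widetilde U^+(S)/w_i}+\frac{zp}{1-p}\,e^{\widetilde U^+(S+\mathbf 1_i)/w_i}\Big).$$
Both have terminal value zero, and in both the second term is omitted if $S+\mathbf 1_i\notin\mathcal F$.

Clearly $\widetilde U(S)\ge\widetilde U^+(S)$. Concavity gives $\log(a+b)\ge(1-p)\log\frac a{1-p}+p\log\frac bp$. So when the second term is present,
$$\widetilde U(S)\ge(1-p)\widetilde U^+(S)+p\,\widetilde U^+(S+\mathbf 1_i)+w_i\big(p\log z-\log(1-p)\big).$$
The last term is at least $(1+\log z)\,pw_i$. Backward induction now gives $\widetilde U\ge(1+\log z)U$.

The $K$ steps of the second recursion for class $i$ compose to (2), with $(zx_i)^j/j!$ replaced by $\binom Kj\big(\frac{zp}{1-p}\big)^j$. This coefficient tends to $(zx_i)^j/j!$ as $K\to\infty$. Since $\mathcal F$ is finite, the initial value $\widetilde U(0)$ tends to $V(z)$. □

**Wrapping up.** The two estimates on $V$ combine into a bound that holds instance by instance.

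**Proposition 3.6.** $\Gamma\ge\varphi(A/W)\,W$.

*Proof.* If $A\le\Gamma$, the claim follows from $\varphi(a)\le a$. Otherwise let $z=A/\Gamma>1$. By Lemmas 3.3 and 3.4,
$$V(z)\le\int_0^{\Gamma/W}W\,ds+\int_{\Gamma/W}^1\frac\Gamma s\,ds+\int_1^z\Gamma\,ds=\Gamma\log\frac W\Gamma+z\Gamma .$$
Lemma 3.5 gives $V(z)\ge z\Gamma(1+\log z)$. Therefore
$$z\log z\le\log(W/\Gamma)=\log(W/A)+\log z .$$
This says $(z-1)\log z\le\log(W/A)$, that is, $z\le g(A/W)$. □

*Proof of Theorem 3.1.* Combine Lemma 3.2, Proposition 3.6, inequality (3) and the monotonicity of $\varphi$. Then let $W$ approach $\mathrm{LP}$. □

### 3.2 Two consequences

Both statements below are proved in Appendix A. The first returns to the time structure of [7].

**Corollary 3.7.** *Suppose that one IID offer arrives in each round, and that a job with integer delay $D\ge1$ accepted in round $t$ occupies rounds $t,\dots,t+D-1$. Then the optimal gain is at least $(1-1/e)\,\varphi(\alpha(\mathcal F))\cdot\mathrm{LP}$, where $\lambda=1$.*

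For the second, let $\mathcal F\subseteq\{0,1\}^m$. Given $x\in\mathcal P$, each element $i$ arrives once and is active independently with probability $x_i$. An OCRS is *$c$-selectable* if it accepts each $i$ with probability at least $cx_i$. By [1], a stationary $c$-selectable OCRS amounts to a law on $\mathcal F$ with $\Pr[S_i=1]\ge cx_i$ and $\Pr[S_i=1\mid S_{-i}]\le x_i$ for all $i$.

**Corollary 3.8.** *If $\mathcal F$ has a $c$-selectable OCRS for every $x\in\mathcal P$ and every fixed order, then it has a stationary $\varphi((1-1/e)c)$-selectable OCRS.*

## 4 RECOVERING A ONE-SHOT PROPHET INEQUALITY

Among the jobs in service at a given moment, those with much longer delays almost certainly arrived earlier. This lets an IID instance imitate any arrival order.

**Theorem 4.1.** *For every constraint, $\alpha(\mathcal F)\ge(1-1/e)\,\rho(\mathcal F)$.*

*Proof.* Fix a one-shot instance with $n$ requests and $W=\sum_jp_jw_j>0$. Fix integers $K,L\ge2$. Create a type for each $(j,h)\in[n]\times[K]$, numbered $\nu=(j-1)K+h$. It has menu $\{i_j\}$, fixed delay $d_\nu=L^{-\nu}$, arrival rate $p_j/(Kd_\nu)$ and reward $\omega_\nu d_\nu$, where
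$$\omega_\nu=w_j\exp\big(-p_j(K-h+1)/K\big).$$
Accepting everything is feasible for (LP). Its value $W_K\le W$ tends to $\sum_jw_j(1-e^{-p_j})\ge(1-1/e)W$ as $K\to\infty$.

Take a policy with gain greater than $\rho(\mathcal F)W_K-\epsilon$. View a job of type $\nu$ as paying at rate $\omega_\nu$ while in service. At some time $t\ge1$, the expected total payment rate is at least $\rho(\mathcal F)W_K-\epsilon$. Call an offer of type $\nu$ *relevant* if it arrives in $(t-d_\nu,\ t-d_\nu/L]$. The other jobs in service at $t$ contribute at most $W/L$ in expectation.

The $K$ windows belonging to request $j$ form an interval $I_j$, and $I_1,\dots,I_n$ are consecutive. The interval $I_j$ contains a relevant offer with probability at most $p_j$. A one-shot gambler can therefore simulate the policy. On seeing request $j$, she generates the arrivals in $I_j$ with their correct law, coupled so that a relevant offer occurs only if $j$ is active. She accepts $j$ if the policy accepts a relevant offer in $I_j$. Her selection is feasible, because all accepted relevant offers are in service at $t$.

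Given the past, a relevant offer of type $(j,h)$ is the last relevant offer in $I_j$ with probability at least $\exp(-p_j(K-h+1)/K)$. Hence
$$w_j\Pr[j\text{ is accepted}]\ge\sum_h\omega_{(j,h)}\,\mathbb E[\text{number of accepted relevant offers of type }(j,h)].$$
She therefore earns at least $\rho(\mathcal F)W_K-\epsilon-W/L$. Let $\epsilon\to0$ and $K,L\to\infty$. □

## 5 UNCONDITIONAL HARDNESS

We now show that no policy improves the order of the loss in Theorem 3.1.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for every sufficiently small $a>0$, some constraint $\mathcal F$ satisfies*
$$\alpha(\mathcal F)\ge a\qquad\text{and}\qquad\rho(\mathcal F)\le C\,a\,\frac{\log\log(1/a)}{\log(1/a)} .$$
*In the hard instance, each class has a single type, with a known deterministic delay.*

### 5.1 The constraint and its one-shot ratio

Let $k\ge4$ be an integer and let $N\ge(2k^5)^k$ be a prime. Write $\mathbb K$ for the field with $N$ elements, and set
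$$H=n=k^2,\qquad b=k+2,\qquad\Delta=k^5,\qquad Z=N^3,\qquad r=k^4Z .$$
There will be $H$ levels, each holding at most $n$ classes chosen from $\Delta$ candidates.

**The code.** A *message* is a vector $u=(u_1,\dots,u_H)$ with blocks $u_j\in\mathbb K^b$. Let $s_j\in\mathbb K^2$ denote the last two coordinates of $u_j$.

**Lemma 5.2.** *There are linear forms $\ell_{j,\xi}$ on messages, for $j\in[H]$ and $\xi\in[\Delta]$, such that $\ell_{j,\xi}$ depends only on $u_1,\dots,u_j$ and the following hold.*

*(i) For $\xi\ne\xi'$, with all other coordinates fixed, the map $s_j\mapsto(\ell_{j,\xi}(u),\ell_{j,\xi'}(u))$ is a bijection of $\mathbb K^2$.*

*(ii) If the first nonzero block of $u$ is $u_i$ and $j\ge i$, then $\ell_{j',\xi}(u)=0$ for fewer than $2b(j-i+1)$ pairs $(j',\xi)$ with $i\le j'\le j$.*

*Proof.* Choose all permitted coefficients independently and uniformly. A random $2\times2$ matrix is singular with probability at most $2/N$, so (i) fails with probability at most $2H\Delta^2/N$.

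For (ii), fix $i\le j$ and put $h=j-i+1$. For fixed $(u_i,\dots,u_j)$ with $u_i\ne0$, the values in question are independent and uniform. A union bound gives failure probability at most
$$N^{bh}(H\Delta)^{2bh}N^{-2bh}\le(H\Delta)^2/N .$$
The total failure probability is at most $(2H\Delta^2+H^4\Delta^2)/N<1$. □

**The constraint.** There are at most $(\Delta+1)^n\le N^k$ subsets of $[\Delta]$ of size at most $n$. Fix an injection $\mathrm{enc}$ from these subsets into $\mathbb K^k$.

A *run* consists of a polynomial $Q$ of degree at most three over $\mathbb K$, sets $B_1,\dots,B_H\subseteq[\Delta]$ of size at most $n$, and vectors $s_1,\dots,s_H\in\mathbb K^2$. Its message has blocks $u_j=(\mathrm{enc}(B_{j-1}),s_j)$, where $B_0=\emptyset$.

The classes are the elements of $[\Delta]\times\mathbb K^3$. The *level-$j$ candidates* of a run are the $\Delta$ classes
$$c_{j,\xi}=\big(\xi,\ Q(\xi),\ Q(\xi+\Delta)+j,\ \ell_{j,\xi}(u)\big),\qquad\xi\in[\Delta].$$
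Its *codeword* is $\{c_{j,\xi}:j\in[H],\ \xi\in B_j\}$, which has at most $Hn=k^4$ elements. Define
$$\mathcal F=\{S:\ |S|\le r\text{ and the support of }S\text{ lies in some codeword}\}.$$
By Lemma 5.2(i), every class lies in a codeword, so $r$ jobs of any one class are feasible. Consequently $\mathcal P=\{x\ge0:\sum_cx_c\le r\}$.

**Lemma 5.3.** $\alpha(\mathcal F)\ge1/(16Z)$.

*Proof.* The activation probabilities of a one-shot instance sum to at most $r$. Cut the sequence into $H$ consecutive segments, each of total probability at most $r/H+1\le2nZ$. Mark each request independently with probability $1/4$, and call it *live* if it is marked and active.

The gambler builds a run online. She first draws $Q$ uniformly. At the start of segment $j$ she knows $B_{j-1}$ and draws $s_j$ uniformly, which fixes the level-$j$ candidates. She accepts a live request of class $c_{j,\xi}$, and puts $\xi$ in $B_j$, whenever this keeps $|B_j|\le n$ and $|S|\le r$. Her selection is feasible.

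Condition on the set of live requests. The values of $Q$ at any four distinct points are independent and uniform, and $s_j$ is independent of $Q$ and of the earlier segments. By Lemma 5.2(i), a given class is therefore a level-$j$ candidate with probability $1/Z$. Two classes with different first coordinates are both level-$j$ candidates with probability $1/Z^2$.

Now condition instead on a given request of segment $j$ being live and its class being a level-$j$ candidate. By the previous paragraph, the other requests are still live with their original probabilities. The given request is rejected only in one of two cases.

- At least $r$ other requests are live. Their expected number is at most $r/4$.
- At least $n$ live requests in its segment are candidates with a different first coordinate. Their expected number is at most $2nZ/(4Z)=n/2$.

By Markov's inequality, it is accepted with conditional probability at least $1/4$. So each request, given that it is active, is accepted with probability at least $1/(16Z)$. □

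### 5.2 Upper bounding the gain of every policy

**Hard environment.** Split $[\Delta]$ into $H$ groups of size $k^3$, and set $d_\xi=2^i$ for $\xi$ in group $i\in[H]$. Offers for a class with first coordinate $\xi$ arrive at rate $1/(kd_\xi)$. Their reward and their delay both equal $d_\xi$. Every class has load $1/k$, so the total load is $\Delta Z/k=r$. Hence $\mathrm{LP}=r$.

**Lemma 5.4.** *In this environment, every online policy has gain at most $20k^3$.*

*Proof.* We classify the accepted jobs by what the current state reveals about the run, and bound each kind separately.

**The frontier of a state.** Call a state $S$ *pinned* if its support has at least four distinct first coordinates. An unpinned state has at most $3H$ classes in its support.

For a pinned state, all runs whose codewords contain the support share the same $Q$. Every class that is present, or can be added, then has a well-defined level $j$ and form $\ell_{j,\xi}$. Let $\operatorname{Span}(S)$ be the span of the forms of the classes present, and let $\operatorname{Ker}(S)$ be their common kernel. The messages of any two such runs differ by an element of $\operatorname{Ker}(S)$.

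The *frontier* $f(S)$ is the largest $f\in\{0,\dots,H\}$ such that the first $f$ blocks of every vector in $\operatorname{Ker}(S)$ vanish. For unpinned states put $f(S)=0$. Pinned states have three properties.

- **(F1)** If $\ell_{j,\xi}\in\operatorname{Span}(S)$, then $S$ determines the candidate $c_{j,\xi}$.
- **(F2)** The state determines $u_1,\dots,u_f$. Hence it determines $B_j$ for $j<f$ and, if $f\ge1$, all level-$f$ candidates.
- **(F3)** For $j>f$, fewer than $2b(j-f)$ pairs $(j',\xi)$ with $f<j'\le j$ have their forms in $\operatorname{Span}(S)$.

For (F3), apply Lemma 5.2(ii) to a vector of $\operatorname{Ker}(S)$ whose first nonzero block has index $f+1$.

**Five kinds of jobs.** Consider a job accepted in state $S$. Give it the first label that applies:

1. *repeat*, if its class is already present;
2. *blind*, if $S$ is unpinned;
3. *informative*, if its form is outside $\operatorname{Span}(S)$;
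4. *stray*, if its level differs from $f(S)$;
5. *frontier*, otherwise.

Jobs that are in service together and are not repeats have distinct classes.

In any state, at most $k^4$ classes can produce a repeat. By (F1)–(F3), at most $k^4+2bH$ classes can produce a stray job. Each class offers reward at rate $1/k$. So these two kinds earn reward at expected rate at most
$$(2k^4+2bH)/k\le3k^3.\tag{4}$$

Since rewards equal delays, the reward from the other three kinds up to time $T$ is at most $r2^H$ plus the integral over $[0,T]$ of their number in service. Fix a time $t$. From now on we count only jobs of these three kinds that are in service at $t$. Write $f(s)=f(S(s))$, with $f(s)=0$ for $s<0$. Almost surely, no two arrivals or departures coincide.

**Old and informative jobs.** Let $\tau$ be the supremum of the times $s\le t$ at which the state is unpinned. Call a job *old* if it was accepted by time $\tau$, and *young* otherwise. All blind jobs are old. All old jobs except possibly one were present together in an unpinned state. So there are at most $3H+1\le k^3$ old jobs.

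Throughout $(\tau,t]$ the state is pinned with the same $Q$, because consecutive states are nested. The form of a young informative job is outside the span of the forms of the earlier ones, since these were present when it was accepted. So there are at most $bH\le2k^3$ young informative jobs.

**Frontier jobs after a retreat.** Call a young frontier job of level $j$ *exposed* if $f(s)<j$ at some time $s$ between its acceptance and $t$.

Let $j$ be the highest level of an exposed job. Take the last state visited up to time $t$ whose frontier is below $j$, and let $i<j$ be that frontier. Every exposed job of level at most $j$ is present in that state. In particular, the state is visited after $\tau$ and is pinned. By (F3), fewer than $2b(j-i)$ exposed jobs have a level in $(i,j]$.

Repeat the argument with the highest level of an exposed job that is at most $i$. The resulting ranges of levels are disjoint, so there are at most $2bH\le4k^3$ exposed jobs.

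**The remaining frontier jobs.** For $j\in[H+1]$, let $t_j=\sup\{s\le t:f(s)<j\}$. Then $0\le t_1\le\dots\le t_{H+1}=t$. Let $X_j$ be the number of young, unexposed frontier jobs of level $j$. They were all accepted in $(t_j,t]$. They have distinct classes on one level of a codeword, so $X_j\le n$.

For $s\le t$, let $Y_j(s)$ count the offers up to time $s$ that arrive when the frontier is $j$, belong to one of the $\Delta$ candidates given by (F2), and would still be in service at $t$. This counting process has compensator
$$\Lambda_j(s)=\int_0^s\mathbb 1\{f(s')=j\}\,\kappa(t-s')\,ds',\qquad\kappa(y)=k^2\sum_{i=1}^H2^{-i}\,\mathbb 1\{y<2^i\}.$$
Put $M_j=\sup_{s\le t}|Y_j(s)-\Lambda_j(s)|$. On every sample path,
$$X_j\le\Lambda_j(t)-\Lambda_j(t_j)+2M_j .\tag{5}$$
We have $\sum_j\Lambda_j(t)\le\int_0^\infty\kappa=k^4$. Doob's $L^2$ inequality and Cauchy–Schwarz then give
$$2\sum_j\mathbb E M_j\le4\sum_j\sqrt{\mathbb E\Lambda_j(t)}\le4\sqrt{Hk^4}=4k^3.\tag{6}$$

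Call level $j\in[H]$ *dense at $t$* if, for some $y>0$, the frontier equals $j$ for more than a $1/k$ fraction of $[t-y,t]$. By the Hardy–Littlewood maximal inequality, the set of $t\in[0,T]$ at which $j$ is dense has measure at most $3k\,|\{s\in[0,T]:f(s)=j\}|$. Summing over $j$, the number of dense levels averages at most $3k$ over $[0,T]$. Since $X_j\le n$, dense levels contribute at most $3k^3$ jobs on time average.

Suppose that $j$ is not dense at $t$, and put $y_j=t-t_j$. We have
$$\Lambda_j(t)-\Lambda_j(t_j)=\sum_{i=1}^Hk^2\,2^{-i}\,\big|\{s\in[t-\min(2^i,y_j),\,t]:f(s)=j\}\big| .$$
The frontier exceeds $j$ throughout $(t_{j+1},t]$, so the $i$-th term vanishes if $2^i\le y_{j+1}$. Every term is at most $k\min(1,y_j/2^i)$, because $j$ is not dense. Hence
$$\Lambda_j(t)-\Lambda_j(t_j)\le k\big(\#\{i\in[H]:y_{j+1}<2^i\le y_j\}+2\big).$$
The intervals $(y_{j+1},y_j]$ are disjoint, so these bounds sum to at most $3kH=3k^3$. Together with (5), (6) and the bound for dense levels, this shows that $\mathbb E\sum_jX_j$ averages at most $10k^3$ over $[0,T]$.

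**Adding up.** By (4), repeat and stray jobs contribute $3k^3$. Old, young informative and exposed jobs contribute $7k^3$ in total. The remaining jobs contribute $10k^3$. The expected reward on $[0,T]$ is therefore at most $20k^3T+r2^H$. □

*Proof of Theorem 5.1.* For small $a$, choose a prime $N$ between $\frac12(16a)^{-1/3}$ and $(16a)^{-1/3}$. Let $k$ be the largest integer with $(2k^5)^k\le N$. Then $k=\Theta(\log(1/a)/\log\log(1/a))$. Lemma 5.3 gives $\alpha(\mathcal F)\ge1/(16Z)\ge a$. Lemma 5.4 gives
$$\rho(\mathcal F)\le\frac{20k^3}{r}=\frac{20}{kZ}\le\frac{2560\,a}{k}.\qquad\square$$

## CONCLUSION AND FURTHER DIRECTIONS

Every ex-ante prophet inequality extends to reusable resources with stationary offers and arbitrary delays. The worst-case price is a factor of order $\log(1/\alpha)/\log\log(1/\alpha)$. Static screening with a fixed admission region attains it, so tracking return times improves this worst-case guarantee by at most a constant factor.

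Several questions remain. Our proof does not find the region efficiently, and it would be useful to know when an efficient one-shot algorithm yields an efficient reusable one. The impossibility result concerns small $\alpha$, and we do not know whether the $\sqrt\epsilon$ loss at $\alpha=1-\epsilon$ is necessary. Our hypothesis is a guarantee against the ex-ante relaxation, so one-shot guarantees that hold only against the prophet are not covered. Finally, once the screening rule is fixed, the region depends on the distribution only through the $2m$ numbers $x_i$ and $w_i$. This suggests a route to regret bounds like those of [7] for general constraints.

## A OMITTED PROOFS

*Proof of Lemma 2.1.* Fix a prophet's policy on $[0,T]$. Let $q_i$ be the density, with respect to $\lambda T\mathcal D$, of the expected counting measure of the types accepted in class $i$. Then $\sum_iq_i\le1$, and the expected reward is $\lambda T\sum_i\mathbb E[q_iv_i]$.

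For $K>0$, let $d_i^K(\theta)$ be the mean of the delay truncated at $K$. Count each job only during its first $K$ units of service. The resulting state always lies in $\mathcal F$ and vanishes after time $T+K$. Each delay is drawn after the decision to accept. Averaging this state over $[0,T+K]$ and taking expectations therefore gives
$$\frac{T}{T+K}\big(\lambda\,\mathbb E[q_id_i^K]\big)_i\in\mathcal P .$$
For $\epsilon\in(0,1)$, it follows that $(1-\epsilon)\frac T{T+K}\,q_i\,\mathbb 1\{d_i^K\ge(1-\epsilon)d_i\}$ is feasible for (LP). The prophet's reward per unit time is thus at most
$$\frac{1+K/T}{1-\epsilon}\,\mathrm{LP}+\lambda\sum_i\mathbb E\big[v_i\,\mathbb 1\{d_i^K<(1-\epsilon)d_i\}\big],$$
with the sum restricted to the menu. Let $T\to\infty$, then $K\to\infty$ using dominated convergence, and finally $\epsilon\to0$. □

*Proof of Corollary 3.7.* In round $t$, draw a Poisson process of rate one on $(t-1,t]$. If it has no points, reject the real offer. Otherwise attach the real offer to the last point, and attach independently simulated offers to the other points. This produces exactly the Poisson model with $\lambda=1$. Run Algorithm 1 on it, and follow its decisions on the real offers.

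A job accepted in $(t-1,t]$ with delay $D$ is in service at the integer times $t,\dots,t+D-1$. So the real jobs are feasible in every round. Its departure is processed in round $t+D$, when the gambler has seen the real job leave.

An offer at time $s$ is real with probability $e^{-(\lceil s\rceil-s)}$, independently of the simulated history up to and including that offer. By Lemma 3.2, the real gain is $\Gamma\int_0^1e^{-y}\,dy=(1-1/e)\Gamma$. Theorem 3.1 completes the proof. □

*Proof of Corollary 3.8.* Fix $x\in\mathcal P$, discard its zero coordinates, and fix positive weights $w$. In $\mathcal I_K$, class $i$ has an active request with probability
$$x_i'=1-(1-x_i/K)^K\in[(1-1/e)x_i,\ x_i].$$
Apply the OCRS for $x'$ to the first active request of each class. This shows $A\ge(1-1/e)c\,(w\cdot x)$.

Put $c'=\varphi((1-1/e)c)$. By Proposition 3.6, some region satisfies $\mathbb E_{\pi_{\mathcal R}}[w\cdot S]\ge c'\,(w\cdot x)$. There are finitely many regions, so this extends by continuity to all $w\ge0$. The minimax theorem then gives a mixture $\mu$ of the laws $\pi_{\mathcal R}$ with $\mathbb E_\mu S_i\ge c'x_i$ for every $i$.

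This mixture is 1-admissible, so $\mu(S+\mathbf 1_i)\le x_i\mu(S)$ whenever $S_i=0$. Hence $\Pr_\mu[S_i=1\mid S_{-i}]\le x_i$. □
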